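# ON THE SMALLEST EDGES OF SIGN-VALUED BASE HYPOTHESES AND THEIR IMPLICATIONS FOR THE OVERFITTING TIME OF ADABOOST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2002) showed that the hypotheses chosen by AdaBoost keep a positive edge over random guessing whenever the base space is complete, that is, spans all functions on the $m$ sample points. We ask how small this edge can be, for sign-valued base hypotheses and exact optimization, and find three different answers.

For i.i.d. predictors, every base space that separates almost all pairs of points has edge at least $1/m$ almost surely, and this is sharp. For a fixed design and independent labels with noise at least a fixed $\eta>0$ at every point, every complete base space has edge $\exp\{-O(\eta^{-1}\log^2m)\}$ with high probability. Examples of bounded VC dimension attain this order. For a fixed design and arbitrary labels, the smallest edge among complete base spaces of VC dimension at most a fixed $V\ge2$ is $m^{-(1-1/V)m/2}e^{O(m)}$.

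In the last two settings we also give matching bounds on the logarithm of the worst-case time after which AdaBoost fits perfectly. In the noisy setting, the prediction error comes within any fixed distance of its limit in polynomially many rounds, however small the nonzero angular span is.

*Key words and phrases.* Angular span, boosting, ill-conditioned matrices, label noise, margin, overfit, VC dimension.

## 1. Introduction.

**1.1. Background and problems.** In each round, AdaBoost [Freund and Schapire (1997)] reweights the training sample and selects a base hypothesis. The weighted correlation of this hypothesis with the labels is its *edge*. If all edges are at least $\rho$, a sample of size $m$ is fitted perfectly after about $2\rho^{-2}\log m$ rounds. For given labels, the largest edge guaranteed under all weights is the *margin*.

Jiang (2002) introduced the *angular span*, which is the smallest margin over all labelings. He proved that it is nonzero exactly when the base space is complete on the design points. From this he deduced that boosting forever generally overfits on a fixed design with noisy labels. His bounds on the prediction error and on the time to a perfect fit (his Propositions 5 and 7) are stated in terms of the angular span. That span is of order $1/m$ for step functions, but his general results assert only that it is positive. *How large an edge does completeness guarantee? How long can a complete base space postpone the perfect fit?*

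Later work has mostly considered how *large* the angular span can be. Alon, Gonen, Hazan and Moran (2023) study this through the $\gamma$-VC dimension. They show in effect that the span is $O(m^{-1/2-1/(2V)})$ in VC dimension $V$. Further results are due to da Cunha, Larsen and Zou (2026).

In the other direction, Cramer's rule and Hadamard's inequality show that a nonzero span is at least $m^{-(1/2+o(1))m}$. The matrices of Alon and Vu (1997), which build on Håstad (1994), attain this. Mukherjee, Rudin and Schapire (2013) give nonseparable data, with abstaining hypotheses, on which AdaBoost needs $\Omega(2^m/\log m)$ rounds to approach its optimal exponential loss. These examples use specially chosen labels. They do not say what happens for base spaces of bounded VC dimension, for random predictors, or for noisy labels.

**1.2. Results and approaches.** We treat all three cases. Base hypotheses are sign-valued throughout, and AdaBoost maximizes the edge exactly. The table gives the worst case over base spaces.

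| Setting | Smallest margin | Last round with a training error |
|---|---|---|
| I.i.d. predictors, almost all pairs separated, any labels (almost surely) | At least $1/m$, attained for odd $m$ | At most $2m^2\log m$ |
| Fixed design, complete space, independent noise at least $\eta$ (with high probability) | $\exp\{-\Theta(\eta^{-1}\log^2m)\}$ | $\exp\{\Theta(\eta^{-1}\log^2m)\}$ |
| Fixed design, complete space of VC dimension at most $V$, any labels | $m^{-(1-1/V)m/2}e^{O(m)}$ | $m^{(1-1/V)m}e^{O(m)}$ |

Here $\eta$ and $V\ge2$ are fixed as $m\to\infty$. The extremal base spaces in the last two rows depend on $m$.

The middle row is the main result (Theorems 2 and 4). It concerns the model in which Jiang studies the prediction error. We know of no earlier general bound for this model beyond the determinant bound above. Smoothed analyses such as Blum and Dunagan (2002) obtain a margin by perturbing the features continuously, whereas here the features are arbitrary and only the labels are random. We also bound the distance of the prediction error from its limit without any reference to the angular span (Theorem 3).

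The proof compares label noise with random deletion of sample points. It then shows that deleting a random $\eta$-fraction of the columns of *any* nonsingular sign matrix leaves, with high probability, a matrix with quasi-polynomial condition number (Proposition 1). The examples use finite geometries to force a chain of weights to fall by a power of $m$ at each link.

Section 2 gives the setup and Section 3 treats random predictors. Sections 4–6 treat noisy labels, and Section 7 treats arbitrary labels.

## 2. Angular span, margin and fitting time.

Let $H$ be a set of $\{\pm1\}$-valued functions, and let $x_1,\dots,x_m$ be design points, with $m\ge3$. Logarithms are natural, and $|v|$ is the Euclidean norm. For $v\in\mathbb R^m$ and labels $z\in\{\pm1\}^m$, put
$$\|v\|_H=\max_{f\in H}\Big|\sum_jv_jf(x_j)\Big|,\qquad K(z)=\{v:z_jv_j\ge0\text{ for all }j\}.$$
The margin and the classification angular span are
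$$\rho(z)=\min\{\|v\|_H:v\in K(z),\ \|v\|_1=1\},\qquad \operatorname{asp}=\min_z\rho(z).$$
The space $H$ is *complete* if the vectors $(f(x_j))_{j=1}^m$ span $\mathbb R^m$. Equivalently, $\operatorname{asp}>0$.

AdaBoost starts from $F_0=0$. In round $t$ it forms probability weights $w_j\propto e^{-z_jF_{t-1}(x_j)}$ and picks $f_t\in H$ maximizing $|\sum_jw_jz_jf(x_j)|$. Ties are broken arbitrarily. The maximum is the edge
$$\gamma_t=\|(w_jz_j)_j\|_H\ge\rho(z).$$
Then $F_t=F_{t-1}+\alpha_tf_t$, where $\tanh\alpha_t=\sum_jw_jz_jf_t(x_j)$. The prediction is $\operatorname{sgn}F_t$, with any convention at zero.

The training error is at most $D_t=m^{-1}\sum_je^{-z_jF_t(x_j)}$, and the usual product formula for $D_t$ gives
$$\Lambda_t:=-\log D_t=\sum_{s\le t}\log\cosh\alpha_s\ge\tfrac12\sum_{s\le t}\gamma_s^2.\tag{2.1}$$
An edge equal to 1 can occur only in the first round. The fit is then perfect, and we set $D_t=0$ for $t\ge1$.

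Let $\tau(z)$ be the last round with nonzero training error, or 0 if there is none. By (2.1),
$$\tau(z)\le 2\rho(z)^{-2}\log m.\tag{2.2}$$

We will use two inequalities for $\alpha\ge0$ and $\lambda=\log\cosh\alpha$:
$$\alpha\tanh\alpha\le2\lambda,\qquad \alpha\le\lambda+\sqrt{2\lambda}.\tag{2.3}$$
The first follows by differentiation and is familiar in margin theory [Rätsch and Warmuth (2005)]. The second follows from $\alpha=\lambda+\log(1+\tanh\alpha)$ and $\tanh^2\alpha=1-e^{-2\lambda}$.

## 3. Angular span for random predictors.

For random predictors, completeness can be decided by looking at two points. We assume that the set of sign patterns of $H$ on a finite design depends measurably on the design, as it does for any countable class of measurable functions.

**THEOREM 1 (Separation versus angular span).** *Let $X_1,X_2,\dots$ be i.i.d., and put $\pi=\Pr\{f(X_1)=f(X_2)\text{ for all }f\in H\}$. Consider the design $X_1,\dots,X_m$.*

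(i) *If $\pi>0$, then $\Pr(\operatorname{asp}=0)\ge1-(1-\pi)^{\lfloor m/2\rfloor}$.*

(ii) *If $\pi=0$, then almost surely $\|v\|_H\ge\|v\|_\infty$ for all $v$. In particular $\operatorname{asp}\ge1/m$, and $\tau(z)\le2m^2\log m$ for every $z$.*

PROOF. A pair of points that $H$ does not separate destroys completeness. There are $\lfloor m/2\rfloor$ independent pairs, which gives (i).

For (ii), fix a vector $v$ and an index $j$. Let $\mathcal E$ be the set of designs on which $\|v\|_H<|v_j|$. Form a second design by replacing $X_j$ with an independent copy $X_j'$. The two designs are conditionally i.i.d. given the other points. By Jensen's inequality, both lie in $\mathcal E$ with probability at least $\Pr(\mathcal E)^2$.

When both do, subtraction gives
$$|v_j|\,|f(X_j)-f(X_j')|<2|v_j|\qquad\text{for all }f\in H.$$
Since $f$ is sign-valued, $f(X_j)=f(X_j')$ for all $f$. Hence $\Pr(\mathcal E)^2\le\pi=0$. Take a union over $j$ and rational $v$, and extend to all $v$ by continuity. □

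REMARK 1. The bound is attained. Take the step functions, an odd number of ordered distinct points, and $v=(1,-1,\dots,1)$. Then $\|v\|_H=1$ and $\|v\|_1=m$. In this sense the step functions are the weakest separating base space on random samples.

## 4. Margin for noisy labels.

In this section and the next, the design is fixed and $H$ is complete. The labels $Z_j$ are independent, with
$$\eta\le\mu_j:=\Pr(Z_j=1)\le1-\eta\quad\text{for all }j,\qquad 0<\eta\le\tfrac12.\tag{4.1}$$
No assumption is made on the VC dimension. Put
$$\kappa=2\log(m+1),\qquad p=\frac{\eta}{2\kappa}=\frac{\eta}{4\log(m+1)}.$$

Choose $m$ hypotheses whose values form the rows of a nonsingular sign matrix $A$. Then $|Av|\le\sqrt m\,\|v\|_H$. Let $c_j^{\mathsf T}$ be the $j$th row of $A^{-1}$, so that $v_j=\langle c_j,Av\rangle$. For $\theta\in[0,1]^m$ define
$$Q(\theta)=I+\sum_j\theta_jc_jc_j^{\mathsf T},\qquad\varphi(\theta)=\log\det Q(\theta).$$
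Write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1$ for the all-ones vector.

The vectors $c_j$ may be superexponentially long. The first two lemmas show that they can nevertheless be added to $I$, in pieces, so that none is charged more than $\kappa$ for the growth of $\varphi$.

**LEMMA 1 (Determinant budget).** *For every $S\subset\{1,\dots,m\}$,*
$$\varphi(\mathbf 1)-\varphi(\mathbf 1_S)\le\kappa(m-|S|).$$

PROOF. We have $A^{\mathsf T}Q(\theta)A=A^{\mathsf T}A+\operatorname{diag}\theta$. Let $T$ be the complement of $S$, which we may assume nonempty. Let $A_S$ and $A_T$ be the corresponding column submatrices. Let $B$ be the Schur complement of the $S\times S$ block in $A^{\mathsf T}A+\operatorname{diag}\mathbf 1_S$. Then
$$e^{\varphi(\mathbf 1)-\varphi(\mathbf 1_S)}=\det(I+B^{-1}),\qquad u^{\mathsf T}Bu=\min_y\{|A_Tu+A_Sy|^2+|y|^2\}.$$
Now $|A_Tu|\le|A_Tu+A_Sy|+m|y|$. The Cauchy–Schwarz inequality therefore gives $B\succeq G/(1+m^2)$, where $G=A_T^{\mathsf T}A_T$. Hence
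$$\det(I+B^{-1})\le\frac{\det\{G+(1+m^2)I\}}{\det G}\le(m+1+m^2)^{|T|}\le e^{\kappa|T|}.$$
We used Hadamard's inequality in the numerator, and the fact that $\det G$ is a positive integer. □

The next lemma charges a cost along a path, as in the theory of cost sharing [Friedman (2004)]. Its proof adapts the induction of Halmos and Vaughan (1950) for the marriage theorem. The symbol $\vee$ denotes the coordinatewise maximum.

**LEMMA 2 (A path within budget).** *Let $J$ be a finite set and $\psi$ a continuous function on $[0,1]^J$. Suppose that $\theta\in[0,1]^J$ and $b\in\mathbb R^J$ satisfy*
$$\psi(\mathbf 1)-\psi(\theta\vee\mathbf 1_S)\le\sum_{j\notin S}b_j\qquad\text{for all }S\subset J.\tag{4.2}$$
*Then one can pass from $\theta$ to $\mathbf 1$ by finitely many moves, each raising one coordinate, so that for every $j$ the increments of $\psi$ in the moves of coordinate $j$ sum to at most $b_j$.*

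PROOF. We use induction on $|J|$. The case $|J|=1$ is (4.2) with $S=\varnothing$. Call $S$ *tight* if $\varnothing\ne S\ne J$ and equality holds in (4.2).

Suppose that $S$ is tight. For $S'\subset S$, subtracting the equality for $S$ from the inequality for $S'$ gives
$$\psi(\theta\vee\mathbf 1_S)-\psi(\theta\vee\mathbf 1_{S'})\le\sum_{j\in S\setminus S'}b_j.$$
By induction, the coordinates in $S$ can be raised to 1 within their budgets while the others stay fixed. The other coordinates can then be raised by induction, using (4.2) for the sets containing $S$.

Suppose now that no set is tight. Pick $i\in J$ and raise $\theta_i$ continuously, deducting the increment of $\psi$ from $b_i$. The slack in (4.2) does not change when $S=\varnothing$ or $i\in S$. For the other sets it starts positive and varies continuously. Stop when some set first becomes tight or when $\theta_i=1$. Condition (4.2) still holds at that moment.

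If a set is tight, the previous case applies. If $\theta_i=1$, the set $J\setminus\{i\}$ shows that the remaining budget $b_i$ is nonnegative. We then apply the induction hypothesis to $J\setminus\{i\}$, using (4.2) for the sets containing $i$. □

We will follow a spectral potential through rank-one updates, a device familiar from Batson, Spielman and Srivastava (2012). Our potential is the trace of a small positive power. The next lemma compares what an update adds to it with what a deletion removes.

**LEMMA 3 (Gain and loss).** *Let $0<p<1$, let $Q$ be positive definite on a Euclidean space, and let $c\ne0$. Put $g=\langle c,Q^{-1}c\rangle$ and $a=|c|^2/g$. Let $Q'$ be the compression of $Q$ to $c^\perp$. Then*
$$\operatorname{tr}(Q+cc^{\mathsf T})^p-\operatorname{tr}Q^p\le\{(1+g)^p-1\}a^p,\qquad \operatorname{tr}Q^p-\operatorname{tr}(Q')^p\ge a^p.$$

PROOF. By scaling, $x^p=k_p\int_0^\infty\log(1+x/s)s^{p-1}\,ds$ for a constant $k_p>0$. Thus
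$$\operatorname{tr}Q^p=k_p\int_0^\infty\log\det(I+Q/s)\,s^{p-1}\,ds.$$
Put $g(s)=\langle c,(Q+sI)^{-1}c\rangle$. Apply Jensen's inequality to the concave function $r\mapsto r/(1+sr)$ and the spectral distribution of $Q^{-1}$ at $c/|c|$, whose mean is $1/a$. This gives $g(s)\le|c|^2/(a+s)$.

The rank-one update multiplies $\det(I+Q/s)$ by
$$1+g(s)\le\frac{1+(1+g)a/s}{1+a/s}.$$
By Cramer's rule, the compression multiplies it by
$$\frac{s\,g(s)}{|c|^2}\le\frac1{1+a/s}.$$
Take logarithms and integrate. □

For a set $S$ of deleted indices, define
$$N_j(S)=\max\{|v_j|:|Av|\le1,\ v_i=0\text{ for all }i\in S\}.$$
This is the length of the projection of $c_j$ on $\{c_i:i\in S\}^\perp$. It decreases as $S$ grows.

**PROPOSITION 1 (Random deletion of columns).** *If $S$ contains each index independently with probability $\eta$, then*
$$E\sum_jN_j(S)^{2p}\le2m/\eta.$$

PROOF. We mark indices at random in two passes. At any time let $W$ be the orthogonal complement of the vectors $c_i$ with $i$ marked, and let $\Pi_W$ be the projection on $W$. Let $Q_W$ be the compression of the current $Q(\theta)$ to $W$, and put $\Psi=\operatorname{tr}Q_W^p$. Initially $\theta=0$ and nothing is marked, so $\Psi=m$.

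*First pass.* By Lemmas 1 and 2 there is a deterministic path from $0$ to $\mathbf 1$ on which each coordinate is charged at most $\kappa$. Consider a move that raises $\theta_j$ by $h$ and $\varphi$ by $\Delta\ge0$. At this move, mark $j$ with probability $1-e^{-p\Delta}$, using a fresh coin.

Put $c=\sqrt h\,\Pi_Wc_j$, with $W$ and $\theta$ taken before the move. If $c=0$, then $\Psi$ does not change. Otherwise apply Lemma 3 to $Q_W$ and $c$. Here
$$g=h\max_{y\in W\setminus\{0\}}\frac{\langle c_j,y\rangle^2}{\langle y,Q(\theta)y\rangle}\le h\langle c_j,Q(\theta)^{-1}c_j\rangle=e^\Delta-1.$$
If no mark is made, $\Psi$ rises by at most $(e^{p\Delta}-1)a^p$. If a mark is made, the added term vanishes on the new space $W\cap c^\perp$, so $\Psi$ falls by at least $a^p$. The conditional expected change is at most
$$e^{-p\Delta}(e^{p\Delta}-1)a^p-(1-e^{-p\Delta})a^p=0.$$
Thus $E\Psi\le m$ at the end of the pass. The indices have been marked independently, each with probability at most $1-e^{-p\kappa}\le\eta/2$.

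*Second pass.* Keep $\theta=\mathbf 1$, and mark $j=1,\dots,m$ in turn, each with probability $\eta/2$. Let $S'$ be the set of indices marked in either pass.

Just before step $j$, put $c=\Pi_Wc_j$. Since $Q_W\succeq cc^{\mathsf T}$, we have $g\le1$. By Lemma 3, a mark lowers $\Psi$ by at least $|c|^{2p}$. Also $|c|\ge N_j(S')$. The expected decrease at step $j$ is therefore at least $(\eta/2)EN_j(S')^{2p}$. As $\Psi\ge0$, these decreases sum to at most $m$.

Finally, $S'$ contains the indices independently with probabilities at most $\eta$. It can therefore be coupled with $S$ so that $S'\subset S$. □

To pass from deletions to labels we use a biased-coin form of Pajor's (1985) shattering argument. See Lawrence (1983) for the related theory of orthants met by a convex set.

**LEMMA 4 (Signs versus zeros).** *Let $C\subset\mathbb R^m$ be convex, let $Z$ satisfy (4.1), and let $S$ be as in Proposition 1. Then*
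$$\Pr\{C\cap K(Z)\ne\varnothing\}\le\Pr\{\text{some }v\in C\text{ vanishes on }S\}.$$

PROOF. One coordinate at a time, replace the constraint $Z_iv_i\ge0$ by the constraint "$v_i=0$ if $i\in S$." Condition on the constraints at the other coordinates. They cut out a convex subset $C'$ of $C$.

Let $I_\pm$ indicate that $C'$ has a point with $\pm v_i\ge0$. Then $\max(I_+,I_-)$ indicates that $C'$ is nonempty. By convexity, $\min(I_+,I_-)$ indicates that $C'$ has a point with $v_i=0$. By (4.1),
$$\mu_iI_++(1-\mu_i)I_-\le(1-\eta)\max(I_+,I_-)+\eta\min(I_+,I_-).$$
So no replacement lowers the probability that the constraints are feasible. □

**THEOREM 2 (Margin under label noise).** *Let $H$ be sign-valued and complete on a fixed design, and let the labels be independent and satisfy (4.1). Then, for every $\delta>0$,*
$$\Pr\{\rho(Z)\le\delta\}\le(6m/\eta)\,\delta^{2p}.$$
*In particular, with probability at least $1-6/(\eta m)$,*
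$$\rho(Z)\ge\exp\{-4\eta^{-1}\log^2(m+1)\},\qquad\tau(Z)\le2(\log m)\exp\{8\eta^{-1}\log^2(m+1)\}.$$

PROOF. Put $M_j=\max\{|v_j|:v\in K(Z),\ |Av|\le1\}$. Apply Lemma 4 to the two convex sets $\{v:|Av|\le1,\ \pm v_j\ge u\}$. This gives $\Pr(M_j\ge u)\le2\Pr\{N_j(S)\ge u\}$ for every $u>0$. Hence
$$E\sum_jM_j^{2p}\le4m/\eta.\tag{4.3}$$
By homogeneity,
$$|v_j|\le\sqrt m\,M_j\|v\|_H\qquad\text{for all }v\in K(Z).\tag{4.4}$$
Summing over $j$ gives $1/\rho(Z)\le m^{3/2}\max_jM_j$. The first assertion follows from Markov's inequality, because $m^{3p}\le e^{3/8}<3/2$. For the second, take $\delta=m^{-1/p}$ and use (2.2). □

## 5. Overfitting behavior for noisy labels.

Let $Z'$ be an independent copy of $Z$. The prediction error and its limit are
$$L_t=\frac1m\sum_j\Pr\{Z_j'\ne\operatorname{sgn}F_t(x_j)\},\qquad L_\infty=\frac1m\sum_j2\mu_j(1-\mu_j).$$
Jiang's bound (7.1) compares them through $\exp(-t\operatorname{asp}^2/2)$. It therefore says little before round $\operatorname{asp}^{-2}$, which can be superexponential in $m$. The following bound is the same for all complete base spaces.

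**THEOREM 3 (Prediction error).** *Under the assumptions of Theorem 2, for every $t\ge1$,*
$$|L_t-L_\infty|\le ED_t\le3\eta^{-1/6}\,t^{-\eta/\{48\log(m+1)\}}.$$

PROOF. Since $L_\infty=m^{-1}\sum_j\Pr(Z_j'\ne Z_j)$, the difference $|L_t-L_\infty|$ is at most the expected training error. This gives the first inequality.

Define $u>0$ by $u^2=\sqrt t/(8m^3)$. Let $J=\{j:M_j>u\}$ and $\varepsilon=|J|/m$. By (4.3) and $(8m^3)^p\le2$,
$$E\varepsilon\le(8/\eta)\,t^{-p/2}.$$
We claim that
$$D_t\le e^{-\sqrt t}+(4\varepsilon)^{1/6}.\tag{5.1}$$

We may assume $D_t>0$. Let $\gamma_s$ be the smallest of the first $t$ edges. If $\gamma_s\ge1/(2m^{3/2}u)$, then (2.1) gives $D_t\le e^{-\sqrt t}$.

Otherwise (4.4) shows that the weights $w$ of round $s$ put mass less than $1/2$ outside $J$. Their entropy is then at most $\log m+\frac12\log(4\varepsilon)$. On the other hand, this entropy equals
$$\log m-\Lambda_{s-1}+\sum_jw_jz_jF_{s-1}(x_j)\ \ge\ \log m-\Lambda_t-\gamma_s\sum_{r<s}|\alpha_r|\ \ge\ \log m-3\Lambda_t.$$
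The last step uses $\gamma_s\le\gamma_r=\tanh|\alpha_r|$ and (2.3). Thus $D_t\le(4\varepsilon)^{1/6}$, which proves (5.1).

Jensen's inequality now gives
$$ED_t\le e^{-\sqrt t}+(32/\eta)^{1/6}t^{-p/12}\le3\eta^{-1/6}t^{-p/12}.\qquad\square$$

REMARK 2. For fixed $\eta$ and $\epsilon>0$, we have $|L_t-L_\infty|\le\epsilon$ from some round polynomial in $m$ onward. The polynomial does not depend on $H$ or on the design.

## 6. Slow fitting for noisy labels.

A small margin does not by itself prevent a perfect fit, since $F_t$ could have the correct signs while taking tiny values. The next lemma shows that, in our examples, this can happen only in a few rounds.

**LEMMA 5 (Small margin and training error).** *Let $0<\delta\le1/(16\log m)$ and $R\ge2$. Suppose there are indices $a,b$ and a vector $v\in K(z)$ such that*

(i) $|v_a|\ge1$, $|v_b|\ge1$ *and* $\|v\|_H\le\delta$;

(ii) $|u_a-Ru_b|\le2m\|u\|_H$ *for all* $u\in\mathbb R^m$.

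*Put $T=1/(256\delta^2\log m)$. Then the training error is zero in at most $64m^4\log m$ of the rounds $t\le T-1$.*

PROOF. Since $\|v\|_H<\|v\|_1$, no hypothesis equals $\pm z$ on the design, so all coefficients are finite. Put $B_t=\sum_{s\le t}|\alpha_s|$. Then
$$\sum_j|v_j|\,z_jF_t(x_j)=\sum_jv_jF_t(x_j)\le\delta B_t.\tag{6.1}$$
Some $j$ therefore has $z_jF_t(x_j)\le\delta B_t$, and so $\Lambda_t\le\log m+\delta B_t$.

By (2.3) and Cauchy–Schwarz, $B_t\le\Lambda_t+\sqrt{2t\Lambda_t}$. For $t\le T$ and $y=\Lambda_t/\log m$, these bounds give
$$\delta B_t\le y/16+\sqrt{y/128},\qquad y\le1+y/16+\sqrt{y/128}.$$
Hence $\Lambda_t\le2\log m$ and $\delta B_t\le1/4$ for all $t\le T$.

Suppose the training error is zero in a round $t\le T-1$. Every term on the left of (6.1) is then nonnegative, so $z_jF_t(x_j)\in[0,1/4]$ for $j=a,b$. As $D_t\le1$, the next weights satisfy
$$Rw_b-w_a\ge(2e^{-1/4}-1)/m\ge1/(2m).$$
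Condition (ii), with $u_j=w_jz_j$, gives $\gamma_{t+1}\ge1/(4m^2)$. Thus $\Lambda_{t+1}-\Lambda_t\ge1/(32m^4)$. These increments total at most $2\log m$. □

Our examples are given as families of subsets $E$ of the design, always including $\varnothing$. The hypothesis for $E$ equals $+1$ on $E$ and $-1$ elsewhere. Write $u(E)=\sum_{j\in E}u_j$. The hypothesis for $E$ has inner product $2u(E)-\sum_ju_j$ with $u$. Consequently:

- $|\sum_ju_j|\le\|u\|_H$, and $|u(E)|\le\|u\|_H$ for each $E$ in the family;
- if $\sum_ju_j=0$, then $\|u\|_H=2\max_E|u(E)|$.

To reach exactly $m$ points we add *padding points* and put their singletons in the family. The vectors $v$ below are zero on the padding points.

**THEOREM 4 (Sharpness under label noise).** *There is an absolute constant $V_0$ with the following property. Fix $\eta\in(0,1/2]$. For all large $m$ there are a complete base space on $m$ points, of VC dimension at most $V_0$, and signals $\mu_j\in\{\eta,1-\eta\}$ such that, for independent labels and with probability tending to one:*

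(i) $\rho(Z)\le\exp\{-(\log^2m)/(120\eta)\}$;

(ii) *the training error is nonzero in all but at most $64m^4\log m$ of the first $\exp\{(\log^2m)/(60\eta)\}$ rounds.*

PROOF. Take a prime $q\in[m^{1/5},2m^{1/5}]$, and put $R=q+1$ and $d=\lfloor(\log q)/(4\eta)\rfloor$.

*The base space.* Let $\mathcal G$ be the set of the $q^4$ matrices of size $2\times2$ over $\mathbb F_q$. Choose one nonzero vector $\xi$ on each of the $q+1$ lines through the origin of $\mathbb F_q^2$. A *block* is a set $\{g\in\mathcal G:g\xi=\xi'\}$, where $\xi$ is a chosen vector and $\xi'\in\mathbb F_q^2$. There are $s=q^2(q+1)$ blocks, and those with a given $\xi$ partition $\mathcal G$.

Each $g$ lies in $R$ blocks. Two distinct matrices share exactly one block if their difference has rank one, and share none otherwise.

The design consists of the pairs $(g,i)$ with $g\in\mathcal G$ and $1\le i\le d$, together with padding points. Note that $q^4d\le m$ for large $m$. Besides $\varnothing$ and the padding singletons, the family contains:

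- the sets $B\times\{i\}$, for all blocks $B$ and all $i$;
- the sets $E_{g,i}=\{(g,i)\}\cup\{(g',i+1):\operatorname{rank}(g'-g)=1\}$, for $i<d$;
- the singletons $\{(g,d)\}$.

Its VC dimension is bounded in the Appendix. Counting incidences gives, for every $u$ and every $i<d$,
$$u_{g,i}-Ru_{g,i+1}=u(E_{g,i})-\sum_{B\ni g}u(B\times\{i+1\}).\tag{6.2}$$
The right side is at most $(q+2)\|u\|_H\le2m\|u\|_H$ in absolute value. If $\|u\|_H=0$, downward induction from $i=d$ gives $u=0$. So the base space is complete.

*The labels.* Take independent fair signs $\sigma_g$, and set $Z_{g,i}=\sigma_g\zeta_{g,i}$. Here the $\zeta_{g,i}$ are further independent signs, each equal to $+1$ with probability $1-\eta$. Padding points have $\mu_j=\eta$.

Call $g$ *clean* if $\zeta_{g,i}=1$ for all $i$. This has probability $(1-\eta)^d\ge e^{-2\eta d}\ge q^{-1/2}$. So, with probability tending to one, the number $N$ of clean matrices is at least $q^{7/2}/2$, and then $N/s\to\infty$.

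Let $\beta_g\in\{0,1\}^s$ record the blocks containing $g$. Suppose that $0$ is not in the convex hull of the vectors $\sigma_g\beta_g$ with $g$ clean. Then some linear functional has strict sign $\sigma_g$ at $\beta_g$ for every clean $g$. Linear functionals produce at most $(eN/s)^s$ strict sign patterns on $N\ge s$ vectors in $\mathbb R^s$ [Cover (1965)]. The signs $\sigma_g$ are independent of the clean set. Given that set, the probability of this event is at most $2^{-N}(eN/s)^s$, which tends to zero.

Thus, with probability tending to one, there are numbers $y_g$, supported on clean matrices, such that
$$\sigma_gy_g\ge0,\qquad\max_g|y_g|=1,\qquad\sum_{g\in B}y_g=0\ \text{ for every block }B.$$
By averaging, we can fix $\sigma$ for each $m$ so that this probability still tends to one. This choice defines the signals $\mu_j$.

*The margin.* Put $v_{g,i}=y_gR^{2-i}$. Then $v\in K(Z)$. The sum of $v$ over each $B\times\{i\}$ is zero, and hence so is its total sum. By (6.2), $v(E_{g,i})=0$. Only the singletons remain, so
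$$\|v\|_H=\delta:=2R^{2-d},\qquad\log(1/\delta)\ge\{1-o(1)\}\frac{\log^2m}{100\eta}.$$
Since $\|v\|_1\ge1$, this proves (i). For (ii), choose $g$ with $|y_g|=1$ and apply Lemma 5 with $a=(g,1)$ and $b=(g,2)$. □

REMARK 3. (a) For $\eta=1/2$ the labels in this example are fair coins.

(b) Average (ii) over the second half of the stated range of rounds. Some deterministic $t\ge\frac12\exp\{(\log^2m)/(60\eta)\}$ then has expected training error at least $1/(2m)$. So any general bound $m^{O(1)}t^{-\beta}$ on the expected training error requires $\beta=O(\eta/\log m)$. The exponent in the bound on $ED_t$ in Theorem 3 therefore has the best possible order.

## 7. Angular span for arbitrary labels.

Without noise the edge can be far smaller, even in VC dimension two. Consider all complete sign-valued base spaces of VC dimension at most $V$ on $m$ points. Let $a_V(m)$ be their smallest angular span. Let $\tau_V(m)$ be the largest value of $\tau(z)$ over these spaces and all labelings.

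**THEOREM 5 (Smallest angular span and VC dimension).** *For each fixed $V\ge2$ and any rule for breaking ties,*
$$\log a_V(m)=-\tfrac12\Big(1-\frac1V\Big)m\log m+O(m),\qquad\log\tau_V(m)=\Big(1-\frac1V\Big)m\log m+O(m).$$
*The implied constants depend only on $V$.*

PROOF. *A bound for all base spaces.* We use the packing theorem of Haussler (1995). If a subset of $\{\pm1\}^k$ has VC dimension at most $V$ and pairwise Hamming distances at least $r$, where $1\le r\le k$, then it has at most $e(V+1)(2ek/r)^V$ elements.

Choose $A$ as in Section 4, and consider a nonsingular $k\times k$ submatrix. Order its rows greedily, each as far as possible from the set of earlier rows. Let $r_j$ be the Hamming distance from row $j$ to its nearest predecessor. The first $j$ rows are pairwise at least $r_j$ apart, so the packing theorem gives $r_j\le16kj^{-1/V}$.

Subtracting from each row its nearest predecessor preserves the determinant. Row $j$ then has squared length at most $64kj^{-1/V}$, and this also holds for $j=1$. By Hadamard's inequality, the determinant has absolute value at most
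$$(64k)^{k/2}(k!)^{-1/(2V)}\le11^kk^{(1-1/V)k/2}.$$
Since $|\det A|\ge1$, Cramer's rule bounds every entry of $A^{-1}$ by $11^mm^{(1-1/V)m/2}$. Therefore
$$\operatorname{asp}\ge m^{-2}\,11^{-m}\,m^{-(1-1/V)m/2}.\tag{7.1}$$
With (2.2), this also gives the upper bound on $\tau_V(m)$.

*The example.* For a prime $q$, the projective space of dimension $V$ over $\mathbb F_q$ has $n=(q^{V+1}-1)/(q-1)$ points and $n$ hyperplanes. Each point lies in $k=(q^V-1)/(q-1)$ hyperplanes. Each pair of distinct points lies in $\ell=(q^{V-1}-1)/(q-1)$ hyperplanes. Put $R=k-\ell=q^{V-1}$.

Take the largest prime $q$ for which $2n\le m$. By the prime number theorem with its classical error term, $[x-x/\log x,\,x]$ contains a prime for all large $x$. Hence
$$n=m/2-O(m/\log m),\qquad\log R=(1-1/V)\log m+O(1).\tag{7.2}$$

Identify $\mathbb F_q^{V+1}$ with a field, and let $\omega$ generate its multiplicative group. Enumerate the projective points as $P_i=\mathbb F_q\omega^i$ for $1\le i\le n$, and write $\mathcal P$ for their set. The design consists of the $n$ points, the $n$ hyperplanes and $m-2n$ padding points. Besides $\varnothing$ and the padding singletons, the family contains:

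- the sets $E_h=\{h\}\cup\{P:P\in h\}$, for all hyperplanes $h$;
- the sets $E_i'=\{P_i\}\cup\{h:h\ni P_{i+1}\}$, for $2\le i<n$;
- the singleton $\{P_n\}$.

The Appendix shows that its VC dimension is at most $V$.

Write $u_i$ for the coordinate of $u$ at $P_i$, and $\mathcal C$ for the design without padding. Counting incidences gives
$$(k-1)\,u(\mathcal P)=\sum_hu(E_h)-u(\mathcal C),\tag{7.3}$$
$$u_i-Ru_{i+1}=u(E_i')-\sum_{h\ni P_{i+1}}u(E_h)+\ell\,u(\mathcal P)\qquad(2\le i<n).\tag{7.4}$$
We have $|u(\mathcal C)|\le(1+m-2n)\|u\|_H$ and $\ell\le k-1$. So the right side of (7.4) is at most $2m\|u\|_H$ in absolute value.

Suppose $\|u\|_H=0$. Then $u_n=0$, and (7.4) gives $u_{n-1}=\dots=u_2=0$. Equation (7.3) gives $u_1=0$, and the sets $E_h$ give $u_h=0$. The padding coordinates vanish too. So the base space is complete.

Now define
$$v_i=R^{3-i}\quad(2\le i\le n),\qquad v_1=-\sum_{i\ge2}v_i,\qquad v_h=-\sum_{P_i\in h}v_i.$$
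Then $v(\mathcal P)=0$ and $v(E_h)=0$ for all $h$. By (7.3) the total sum of $v$ is zero, and by (7.4) every $v(E_i')$ is zero. Hence
$$\|v\|_H=\delta:=2R^{3-n}.$$
Since $\|v\|_1\ge1$, we get $\operatorname{asp}\le\delta$. Choose $z$ with $v\in K(z)$. Lemma 5, with $a=P_2$ and $b=P_3$, gives
$$\tau(z)\ge\frac1{256\delta^2\log m}-64m^4\log m-2.$$
Finally, (7.2) gives $\log(1/\delta)=\frac12(1-1/V)m\log m+O(m)$. □

REMARK 4. (a) A determinant bound of the order used in (7.1) also follows from the discrepancy results of Lovász, Spencer and Vesztergombi (1986) and Matoušek (1995). The new parts of Theorem 5 are the matching example and its fitting time. By (7.1), matrices attaining the Alon–Vu exponent $1/2$ must have unbounded VC dimension.

(b) For sign-valued $H$, Jiang's *regression* angular span equals $\min_{u\ne0}\|u\|_H^2/(m|u|^2)$. This lies between $\operatorname{asp}^2/m$ and $\operatorname{asp}^2$. Its smallest nonzero value in VC dimension at most $V$ is therefore $m^{-(1-1/V)m}e^{O(m)}$. Under the assumptions of Theorem 1(ii), it is at least $m^{-2}$ almost surely.

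## 8. Conclusions.

For sign-valued base hypotheses, the edge that completeness guarantees depends on which part of the data is random. The worst edge is inverse polynomial for random predictors and inverse quasi-polynomial for labels that are noisy everywhere. It is superexponentially small when neither is random. Bounded VC dimension does not restore a polynomial bound in either fixed design setting, and AdaBoost itself is correspondingly slow on the examples.

With noisy labels, approximate and exact fitting can occur on different time scales. The prediction error nears its limit in polynomial time for every complete base space, while a perfect fit can take quasi-polynomial time. The constants in front of $\eta^{-1}\log^2m$ in Theorems 2 and 4 do not agree, and we have not determined the sharp one.

## APPENDIX

**LEMMA 6 (VC dimension of the first example).** *The families in Theorem 4 have VC dimension bounded by an absolute constant.*

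PROOF. Over any field, the zero sets of an $r$-dimensional space of functions have VC dimension at most $r$. Indeed, among any $r+1$ evaluation functionals, one is a combination of the others and vanishes whenever they do.

Use the six-dimensional space spanned by the constant, the four matrix entries and the determinant. A block is an intersection of two of its zero sets. The set $\{g':\operatorname{rank}(g'-g)=1\}$ is the zero set of $g'\mapsto\det(g'-g)$ with one point removed.

Every member of the family is thus a Boolean combination of boundedly many such zero sets, layers $\mathcal G\times\{i\}$ and singletons. By Sauer's lemma, the number of traces on $N$ points is bounded by a fixed polynomial in $N$. □

**LEMMA 7 (VC dimension of the second example).** *The family in Theorem 5 has VC dimension at most $V$.*

PROOF. Call $h$ the *head* of $E_h$ and $P_i$ the head of $E_i'$. Call the rest of each set its *body*. The head and the body consist of objects of opposite types, points or hyperplanes. No object is the head of two sets.

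Suppose that $U$ is shattered and $|U|=V+1\ge3$. Then $U$ is contained in some $E_h$ or $E_i'$.

First suppose that $U$ lies in the body. It then consists of $V+1$ points in a hyperplane or, dually, of $V+1$ hyperplanes through a point. One of its elements is in the linear span of the other $V$. Any set of the family containing those $V\ge2$ elements has them in its body, and so contains the remaining element too. This contradicts shattering.

Otherwise $U=\{e\}\cup U'$, where $e$ is the head and $U'$ lies in the body. Any other set that contains $e$ and meets $U'$ has $e$ in its body, and meets $U'$ only in its head. If $V\ge3$, no trace consists of $e$ and exactly two elements of $U'$, again a contradiction.

If $V=2$, each of the two elements of $U'$ must be the head of a set with $e$ in its body. There are two cases.

- If $e=P_i$, then $U'$ consists of two distinct lines through both $P_i$ and $P_{i+1}$, which is impossible.
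- If $e$ is a line $h$ and $U'=\{P_i,P_j\}$, then $h$ contains $P_i,P_j,P_{i+1}$ and $P_{j+1}$. Thus $\omega h=h$. This is impossible, because the powers of $\omega$ act transitively on the points. □

## REFERENCES

ALON, N., GONEN, A., HAZAN, E. and MORAN, S. (2023). Boosting simple learners. *TheoretiCS* **2**. arXiv:2001.11704.

ALON, N. and VU, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* **79** 133–160.

BATSON, J., SPIELMAN, D. A. and SRIVASTAVA, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

BLUM, A. and DUNAGAN, J. (2002). Smoothed analysis of the perceptron algorithm for linear programming. In *Proceedings of the 13th ACM–SIAM Symposium on Discrete Algorithms* 905–914.

COVER, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14** 326–334.

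DA CUNHA, A., LARSEN, K. G. and ZOU, L.-Y. (2026). Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383.

FREUND, Y. and SCHAPIRE, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* **55** 119–139.

FRIEDMAN, E. J. (2004). Paths and consistency in additive cost sharing. *Internat. J. Game Theory* **32** 501–518.

HALMOS, P. R. and VAUGHAN, H. E. (1950). The marriage problem. *Amer. J. Math.* **72** 214–215.

HÅSTAD, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* **7** 484–492.

HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

JIANG, W. (2002). On weak base hypotheses and their implications for boosting regression and classification. *Ann. Statist.* **30** 51–73.

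LAWRENCE, J. (1983). Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* **104** 155–173.

LOVÁSZ, L., SPENCER, J. and VESZTERGOMBI, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

MATOUŠEK, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13** 593–601.

MUKHERJEE, I., RUDIN, C. and SCHAPIRE, R. E. (2013). The rate of convergence of AdaBoost. *J. Mach. Learn. Res.* **14** 2315–2347.

PAJOR, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

RÄTSCH, G. and WARMUTH, M. K. (2005). Efficient margin maximizing with boosting. *J. Mach. Learn. Res.* **6** 2131–2152.
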